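# Testing partial effects in Bures–Wasserstein Fréchet regression from few observations per subject

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu & Li derived the weighted chi-squared null limit of a partial-effect test when the $d\times d$ covariance responses of $n$ subjects are observed exactly. We extend their theorem to responses seen only through $m$ random vectors per subject. For Gaussian vectors, a corrected test has asymptotically exact size and detects effects at the rate $n^{-1/2}$ as soon as $m\ge d$. For $m<d$ the hypothesis is not identifiable. For sub-Gaussian vectors of unknown distribution, $m$ of order $\log n$ is necessary and sufficient for the same rate. We also disprove their conjecture on the plug-in test, whose type I error can tend to one whenever $m=o(n^{1/2})$.

*Some key words:* Corrected score; Identifiability; Local power; Optimal transport; Single cell genomics; Wishart distribution.

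## 1. Introduction

Covariance matrices that serve as responses in genomics and neuroscience are seldom observed directly. A donor's gene co-expression matrix, for example, is computed from finitely many cells, and the number of cells may depend on the covariates under study. Recruiting more donors does not average away the resulting bias. This raises the question of how many cells per subject a valid test needs.

Petersen & Müller (2019) introduced Fréchet regression, and Petersen et al. (2021) developed tests for univariate distributional responses. For covariance matrices under the Bures–Wasserstein metric, Xu & Li (2025a) tested the global null hypothesis. Xu & Li (2025b) obtained the null limit, size and consistency of a partial-effect test. Song et al. (2026) and Cai et al. (2026) treat general metric spaces, with power guarantees corresponding to effects of order $n^{-1/4}$. These results are formulated for observed responses. For sampled univariate distributions, Zhou & Müller (2024) study estimation, and Peng et al. (2026) show that bounded sample sizes do not identify the barycentre without further restrictions. Xu & Li (2025b, §4) conjecture that their test remains valid when sample covariances are substituted for the responses.

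We show that the conjecture is false, and that the conclusions of their theorems are restored by correcting the loss. The table summarizes what is needed for correct size together with root-$n$ power.

| Setting | Cells per subject | Results |
|---|---|---|
| Gaussian cells | $m\ge d$ is necessary and sufficient | Theorems 2–4 |
| Unknown sub-Gaussian cells | order $\log n$ is necessary and sufficient | Theorems 2–4 |
| Plug-in test, $d\ge2$ | order $n^{1/2}$ is necessary | Proposition 1 |

The case $m=\infty$ recovers their null limit and size theorems. In that case we also obtain the local power function and, for bounded covariates, sharpen their detection rate from $n^{-1/2+\epsilon}$ to the optimal $n^{-1/2}$. The dimensions of the response and the covariate are fixed throughout.

The form of the statistic and its calibration are due to Xu & Li (2025b). Replacing a loss by an unbiased estimate is the corrected-score principle of Stefanski (1989) and Nakamura (1990), and Cook & Stefanski (1994) use artificial noise for bias correction. Bias reduction for a single Gaussian Wasserstein distance is studied by Tiomoko & Couillet (2019) and Chen et al. (2026). Its unbiased estimation is the subject of the preprint arXiv:2612.19971, and we claim no priority for unbiasedness itself. The test needs an estimate of the whole loss function, with three derivatives controlled uniformly in $m\ge d$ and in the conditioning of the sample covariance. Theorem 1 supplies this.

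We write $\vec x=(1,x^\top)^\top$, and $\mathbb S^d$ and $\mathbb S^d_{++}$ for the symmetric and the positive definite matrices. The Euclidean or operator norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Differentials $d^k$ act on the argument $S$ unless indicated otherwise. We identify first differentials with matrices and second differentials with operators on $\mathbb S^d$.

## 2. Fréchet regression with estimated responses

### 2.1. General formulation

The squared Bures–Wasserstein distance is
$$W^2(S,Q)=\operatorname{tr}S+\operatorname{tr}Q-2f(S,Q),\qquad f(S,Q)=\operatorname{tr}(S^{1/2}QS^{1/2})^{1/2}.$$
Let $(X,Q)\in\mathbb R^p\times\mathbb S^d_{++}$, where $X$ has mean $\mu$ and covariance $\Sigma$. Put $\Xi=\mathbb E\vec X\vec X^\top$ and $w(x,X)=\vec x^\top\Xi^{-1}\vec X$. The regression function $Q^*(x)$ minimizes $\mathbb E\{w(x,X)W^2(S,Q)\}$, or equivalently
$$F(x,S)=\operatorname{tr}S-2\,\mathbb E\{w(x,X)f(S,Q)\}.$$
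Write $H(x)=d^2F(x,Q^*(x))$. Sample moments carry hats, and $w_n(x,X)=\vec x^\top\hat\Xi^{-1}\vec X$. For every affine function $l$,
$$\mathbb E\{w(x,X)l(X)\}=l(x)=n^{-1}\textstyle\sum_i w_n(x,X_i)l(X_i).\tag{1}$$

The $n$ subjects are independent with a common law $P$, which may depend on $n$. For subject $i$ we observe $X_i$ and $m_i$ vectors $A_{i1},\dots,A_{im_i}\in\mathbb R^d$, called cells. The value $m_i=\infty$ means that $Q_i$ itself is observed. The number $m_i$ may depend arbitrarily on $(X_i,Q_i)$.

### 2.2. Partial-effect setup

Let $X=(Y,Z)$, where $Z$ is to be tested. For $x=(y,z)$ define
$$\tilde x=\bigl(y,\ \mu_Z+\Sigma_{ZY}\Sigma_{YY}^{-1}(y-\mu_Y)\bigr),$$
and define $\hat x$ likewise from sample moments. With $\Xi_{YY}=\mathbb E\vec Y\vec Y^\top$, block inversion gives
$$w(\tilde x,X)=\vec y^\top\Xi_{YY}^{-1}\vec Y,\qquad w_n(\hat x,X)=\vec y^\top\hat\Xi_{YY}^{-1}\vec Y.\tag{2}$$
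Thus $Q^*(\tilde x)$ is the regression on $Y$ alone. The effect size and the null hypothesis are
$$a(P)=\bigl\{\mathbb E\|Q^*(X)-Q^*(\tilde X)\|_F^2\bigr\}^{1/2},\qquad H_0:\ a(P)=0.$$
In particular, $H_0$ holds if $Q^*(y,z)$ does not depend on $z$ on the set $\mathcal X=\operatorname{supp}X\cup\{\tilde x:x\in\operatorname{supp}X\}$.

### 2.3. Assumptions

The constants $\kappa\ge1$, $r$, $C_0$, $\sigma$ and $C_1$ do not depend on $n$. We require $r\ge r_0(\kappa)$ and $C_1\ge C_1^0(d,\sigma,r)$, for finite thresholds determined in the proofs. Put $\gamma(x)=\kappa(1+\|x\|)^\kappa$.

**Assumption 1.** $\Sigma\succeq\kappa^{-1}I$ and $\mathbb E(\|X\|^r+\|Q\|^r)\le C_0$.

**Assumption 2.** For every $x\in\mathcal X$, we have $\gamma(x)^{-1}I\preceq Q^*(x)\preceq\gamma(x)I$ and $\lambda_{\min}\{H(x)\}\ge\gamma(x)^{-1}$. Moreover, for $S\in\mathbb S^d_{++}$ and $\delta=\|S-Q^*(x)\|_F$,
$$F(x,S)-F(x,Q^*(x))\ge\frac{(\delta\wedge1)^\kappa}{\gamma(x)(1+\delta)^\kappa}.$$

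**Assumption 3.** One of the following holds.

- **(G)** $d\le m\le\infty$, and given $(X,Q,m)$ the cells are independent $N(0,Q)$.
- **(SG)** $C_1\log n\le m<\infty$. Given $(X,Q,m)$ and an unknown random subject-specific law $\nu$, the cells are independent with law $\nu$, where
$$\textstyle\int vv^\top\nu(dv)=Q,\qquad\int\exp(v^\top Q^{-1}v/\sigma^2)\,\nu(dv)\le2.$$

*Remark 1.* Assumptions 1 and 2 follow from Assumptions 1–5 of Xu & Li (2025b), taken to hold also at the points $\tilde x$, as in their proofs. We need neither sub-Gaussian covariates nor a lower bound on the eigenvalues of $Q$. Unknown subject means cost one cell under (G). Under (SG) they are removed by taking differences of pairs of cells and dividing by $\sqrt2$.

## 3. Test statistic and asymptotic theory

### 3.1. Test statistic

We first construct from one subject's cells an estimate $\phi(\cdot)$ of $f(\cdot,Q)$.

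*Gaussian cells.* If $m=\infty$, set $\phi=f(\cdot,Q)$. Otherwise let $A=m^{-1/2}(A_1,\dots,A_m)$, so that $\tilde Q=AA^\top$ is the sample covariance. Let $N$ be a $d\times m$ matrix of independent $N(0,1/m)$ variables. For $d\times m$ matrices $D$ and $M$, put
$$\ell(D)=\log\det DD^\top,\qquad\Psi(M)=\mathbb E\{\ell(M+N)-\ell(N)\}.$$
Define
$$\phi(S)=\frac1\pi\int_0^\infty\Psi(S^{1/2}A/t)\,dt.\tag{3}$$

*Sub-Gaussian cells.* Let $J=\lceil\log_2n\rceil$ and $b=\lfloor m/(2J)\rfloor$. Let $V_0$ be the uncentred sample covariance of the first $bJ$ cells, and let $V_1,\dots,V_J$ be those of the next $J$ blocks of $b$ cells. Put
$$E_j=V_0^{-1/2}V_jV_0^{-1/2}-I,\qquad\Lambda=\sum_{k=0}^J\prod_{j=1}^k(e\|E_j\|).$$
If $V_0\succ0$ and $\Lambda\le n$, define
$$\phi(S)=\sum_{k=0}^J\frac1{k!}\,d_Q^kf(S,V_0)(V_1-V_0,\dots,V_k-V_0).\tag{4}$$
Otherwise set $\phi=0$.

**Theorem 1.** *Suppose Assumption 3 holds, and let $v_k(S)=\|S\|^{1/2}\|S^{-1}\|^k$. Then $\phi$ is three times continuously differentiable. There is a random variable $L$ with $\mathbb E(L^r\mid X,Q)\le C\|Q\|^{r/2}$ such that, for all $S\in\mathbb S^d_{++}$ and $0\le k\le3$,*
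$$\|d^k\phi(S)\|\le L\,v_k(S),\tag{5}$$
$$\|\mathbb E\{d^k\phi(S)\mid X,Q\}-d^kf(S,Q)\|\le Cn^{-1}\|Q\|^{1/2}v_k(S).\tag{6}$$
*The constant $C$ depends only on $d$, $r$ and $\sigma$. Under (G), the left side of (6) is zero.*

Let $\phi_i$ be the estimate for subject $i$, and let $\hat Q_n(x)$ be a measurable minimizer over $\{S\succeq n^{-1}I\}$ of
$$F_n(x,S)=\operatorname{tr}S-\frac2n\sum_{i=1}^nw_n(x,X_i)\phi_i(S).$$
A minimizer exists by (5). With $\hat H_n(x)=d^2F_n(x,\hat Q_n(x))$, the statistic is
$$\mathcal T_n=\sum_{k=1}^n\bigl\|\hat H_n(\hat X_k)\{\hat Q_n(X_k)-\hat Q_n(\hat X_k)\}\bigr\|_F^2.$$

### 3.2. Asymptotic null distribution

Let $g_i(S)=I-2\,d\phi_i(S)$, and define
$$\begin{aligned}
\tau_{0i}(x)&=w(x,X_i)\{dF(X_i,Q^*(x))-g_i(Q^*(x))\},\\
\tau_{1i}(x)&=w(\tilde x,X_i)\{dF(\tilde X_i,Q^*(\tilde x))-g_i(Q^*(\tilde x))\},\\
\tau_i(x)&=H(\tilde x)H(x)^{-1}\tau_{0i}(x)-\tau_{1i}(x).
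\end{aligned}$$
View $\tau_i$ as a random element of $\mathcal H=L^2(P_X;\mathbb S^d)$. Let $\Gamma$ be its covariance operator, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $G\sim N(0,\Gamma)$. Then $\|G\|_{\mathcal H}^2$ has the law of $\sum_j\lambda_j\chi_j^2$, where the $\chi^2_j$ are independent chi-squared variables with one degree of freedom. For $\alpha\in(0,1)$, denote its $(1-\alpha)$-quantile by $q_{1-\alpha}$.

For calibration, put $S=\hat Q_n(x)$ and
$$\begin{aligned}
\hat\tau_i(x)={}&d^2F_n(\hat x,S)\hat H_n(x)^{-1}\bigl[w_n(x,X_i)\{dF_n(X_i,S)-g_i(S)\}\bigr]\\
&-w_n(\hat x,X_i)\{dF_n(\hat X_i,S)-g_i(S)\}+dF_n(\hat x,S).
\end{aligned}$$
Let $\hat\lambda_1,\dots,\hat\lambda_n$ be the eigenvalues of the matrix with entries $n^{-2}\sum_k\langle\hat\tau_i(X_k),\hat\tau_j(X_k)\rangle_F$. The test rejects when $\mathcal T_n$ exceeds the $(1-\alpha)$-quantile $\hat q_{1-\alpha}$ of $\sum_j\hat\lambda_j\chi_j^2$. It does not reject if a required inverse fails to exist.

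**Theorem 2.** *Let $P=P_n$ be any sequence of laws satisfying Assumptions 1–3 and $H_0$. Then the Lévy distance between the laws of $\mathcal T_n$ and $\sum_j\lambda_j\chi_j^2$ tends to zero. If $\liminf_n\lambda_1>0$, then*
$$P(\mathcal T_n>\hat q_{1-\alpha})\to\alpha.$$

*Remark 2.* When $m=\infty$, Lemma 2 shows that the restriction $S\succeq n^{-1}I$ is inactive with probability tending to one. The test is then that of Xu & Li (2025b), and under $H_0$ the function $\tau_i$ is their influence function. The nonzero $\lambda_j$ are the eigenvalues of their kernel $\langle\tau_i,\tau_{i'}\rangle_{\mathcal H}$. For a fixed law, Theorem 2 therefore gives their Theorems 2 and 3.

### 3.3. Asymptotic power

Let $h(x)=H(\tilde x)\{Q^*(x)-Q^*(\tilde x)\}$.

**Theorem 3.** *Let $P=P_n$ satisfy Assumptions 1–3.*

*(i) If $n^2\mathbb E\|h(X)\|_F^4=O(1)$ and $\liminf_n\lambda_1>0$, then*
$$P(\mathcal T_n>\hat q_{1-\alpha})-P\bigl(\|G+n^{1/2}h\|_{\mathcal H}^2>q_{1-\alpha}\bigr)\to0.$$

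*(ii) If $n\,\mathbb E\{\|h(X)\|_F^2\wedge1\}\to\infty$, then $\mathcal T_n\to\infty$ in probability and the power tends to one. This condition holds if $X$ is uniformly bounded and $na(P)^2\to\infty$. It also holds if $X$ is uniformly sub-Gaussian and $na(P)^2/(\log n)^\kappa\to\infty$.*

The next result shows that any growth in the number of cells recovers the local power available with observed responses.

**Corollary 1.** *Suppose (G) holds and $m\to\infty$ in probability, at any rate. Then Theorems 2 and 3 hold with $\Gamma$ replaced by its value for exactly observed responses.*

### 3.4. Number of cells required

Call a law *regular* if $X$ is uniform on $[-1,1]^p$, $I/4\preceq Q\preceq4I$, and the conditional law of $Q$ is of the mixture form in Lemma 5. By that lemma, regular laws satisfy Assumptions 1 and 2, and all the assumptions of Xu & Li (2025b), with common constants.

**Theorem 4.** *In each case below there are a regular null law $P_0$ and a regular alternative $P_1$ with the stated properties. Under $P_0$, $Q$ is independent of $X$ and $\operatorname{var}(\operatorname{tr}Q^{1/2})\ge c$. Here $c>0$ depends only on $d$.*

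*(i) For Gaussian cells and $1\le m<d$, the observed data have the same distribution under $P_0$ and $P_1$, and $a(P_1)\ge c$.*

*(ii) For any $m\ge1$, the cell laws satisfy the two integral conditions in (SG) with $\sigma^2=8d$, the observed data have the same distribution under $P_0$ and $P_1$, and $a(P_1)\ge ce^{-4m}$.*

*(iii) For $m=\infty$ and any $0<\epsilon<1/2$, we have $a(P_1)\ge c\epsilon$, and every test of level $\alpha$ under $P_0$ has power at most $1-(1-\alpha)^2(1-4\epsilon^2)^n$ under $P_1$.*

Part (i) shows that $m\ge d$ cannot be relaxed. By (ii), if $m\le(\log n)/16$ and the cell distribution is unknown, some effects of size at least $cn^{-1/4}$ cannot be detected. By (iii), the rate $n^{-1/2}$ is optimal.

**Proposition 1.** *Let $d\ge2$. There is a regular law with $Q^*(x)=I$ on $\operatorname{supp}X$ that has the following property. Suppose each subject has $m\ge d$ Gaussian cells, where $m$ is fixed or $m=o(n^{1/2})$. Then the plug-in statistic, which uses $\phi_i=f(\cdot,\tilde Q_i)$, tends to infinity in probability, and the plug-in test rejects with probability tending to one.*

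*Remark 3.* In the null simulations that motivated the conjecture, $Z$ is independent of $(Y,\tilde Q)$. The null hypothesis then holds for $\tilde Q$ as well, so those experiments could not reveal the failure.

# Supplementary material

## A. Proof of Theorem 1

### A.1. Gaussian cells

For $m=\infty$ the result follows from Lemma 3. For finite $m$ we use the following bound, proved in Section A.3.

**Lemma 1.** *The function $\Psi$ is smooth. For $m\ge d$, $0\le k\le3$ and $B$ ranging over $\mathbb R^{d\times d}$,*
$$\bigl\|d_B^k\Psi(BM)|_{B=I}\bigr\|\le C\log(1+\|M\|^2),$$
*where $C$ depends only on $d$.*

We also use the identity
$$\int_0^\infty\log(1+\lambda/t^2)\,dt=\pi\lambda^{1/2}\qquad(\lambda\ge0).\tag{7}$$
Since $\Psi(OM)=\Psi(M)$ for orthogonal $O$, polar decomposition gives, for small symmetric $E$,
$$\phi\{S^{1/2}(I+E)S^{1/2}\}=\frac1\pi\int_0^\infty\Psi\{(I+E)^{1/2}S^{1/2}A/t\}\,dt.$$
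Apply Lemma 1 at $M=(I+E)^{1/2}S^{1/2}A/t$. For $\|E\|\le1/2$, the integrand and its first three derivatives in $E$ are bounded by $C\log(1+\|S^{1/2}A\|^2/t^2)$. We may therefore differentiate under the integral, and (7) gives (5) with $L=C\|\tilde Q\|^{1/2}$. The moment bound for $L$ follows from $\|\tilde Q\|\le m^{-1}\sum_j\|A_j\|^2$ and Jensen's inequality.

Now condition on $(X,Q,m)$ and put $K=S^{1/2}QS^{1/2}$. With $N$ independent of $A$, the matrix $S^{1/2}A/t+N$ has the law of $(I+K/t^2)^{1/2}N$. Hence
$$\mathbb E\,\Psi(S^{1/2}A/t)=\log\det(I+K/t^2).$$
Lemma 1 justifies Fubini's theorem, so (7) gives $\mathbb E\phi(S)=\operatorname{tr}K^{1/2}=f(S,Q)$. By (5), this identity may be differentiated three times. ∎

### A.2. Sub-Gaussian cells

Taylor estimators built from independent blocks appear in Koltchinskii & Li (2023). Condition throughout on $(X,Q,m,\nu)$, and let $S$ range over the complex domain $\mathbb T$ of Lemma 3. For complex symmetric $E$ with $\|E\|<1$, the function
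$$\psi(E)=f\{S,V_0^{1/2}(I+E)V_0^{1/2}\}$$
is holomorphic and bounded by $M_0=d(2\|S\|\|V_0\|)^{1/2}$. Apply Cauchy's inequality to $\psi(\sum_{j\le k}t_jE_j)$ on the polydisc $|t_j|<1/(k\|E_j\|)$. This gives
$$\frac1{k!}|d^k\psi(0)(E_1,\dots,E_k)|\le M_0\frac{k^k}{k!}\prod_{j\le k}\|E_j\|\le M_0\prod_{j\le k}(e\|E_j\|).$$
Thus $|\phi(S)|\le M_0\Lambda1(\Lambda\le n)$. As $\phi$ is holomorphic on $\mathbb T$, Lemma 3 gives (5) with $L=C\|V_0\|^{1/2}\Lambda1(\Lambda\le n)$, and $L=0$ if $V_0$ is singular.

Let $\mathcal G=\{\|Q^{-1/2}V_0Q^{-1/2}-I\|\le1/20\}$. Taking $C_1$ large makes $b$ as large as we wish. Bernstein's inequality then gives
$$P(\mathcal G^c)\le Ce^{-bJ/C}\le Cn^{-2r}.$$
Given $V_0$, the $E_j$ are independent with mean $\bar E=V_0^{-1/2}QV_0^{-1/2}-I$, and $\psi(\bar E)=f(S,Q)$. On $\mathcal G$ we have $\|\bar E\|\le1/19$. The conditional $L^r$ norm of $e\|E_j\|$ is then at most $e/19+Cb^{-1/2}\le1/2$. By independence and Minkowski's inequality, that of $\Lambda$ is at most $2$.

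Off $\mathcal G$, use $L\le Cn\|V_0\|^{1/2}$, the bound $\mathbb E\|V_0\|^r\le C\|Q\|^r$ and the Cauchy–Schwarz inequality. Together, the two cases give $\mathbb EL^r\le C\|Q\|^{r/2}$.

The bias has three parts.

- On $\mathcal G$, the conditional mean of the sum in (4) is the degree-$J$ Taylor polynomial of $\psi$ evaluated at $\bar E$. Its error is at most $M_0\sum_{k>J}19^{-k}\le M_0/n$.
- On $\mathcal G$, truncation costs at most $M_0\mathbb E\{\Lambda1(\Lambda>n)\mid V_0\}\le4M_0/n$.
- The event $\mathcal G^c$ contributes at most $Cn^{1-r}(\|S\|\|Q\|)^{1/2}$.

Hence $|\mathbb E\phi(S)-f(S,Q)|\le Cn^{-1}(\|S\|\|Q\|)^{1/2}$ on $\mathbb T$. Lemma 3 now gives (6). ∎

### A.3. Proof of Lemma 1

Let $D=M+N$, and let $\delta_j$ be the distance from row $j$ of $D$ to the span of the other rows. Given those rows, $m\delta_j^2$ is noncentral chi-squared with $m-d+1$ degrees of freedom. It is therefore stochastically larger than the corresponding central variable. Writing $s(D)$ for the smallest singular value, we have
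$$\prod_j\delta_j^2\le\det DD^\top\le\|D\|^{2d},\qquad s(D)^{-2}\le\operatorname{tr}(DD^\top)^{-1}=\sum_j\delta_j^{-2}.$$
Each moment of $\|N\|$ is bounded uniformly in $m$. It follows that
$$\{\mathbb E\,\ell(D)^2\}^{1/2}\le C\log(2+\|M\|)\quad(m\ge d),\qquad\mathbb E\,s(D)^{-4}\le C\quad(m\ge d+4).\tag{8}$$
We also have
$$\Psi(BM)=2\log|\det B|+\mathbb E\,\ell(M+B^{-1}N)-\mathbb E\,\ell(N).\tag{9}$$
We claim that, for $0\le k\le3$,
$$\|d^k_M\Psi(M)\|+\|d_B^k\Psi(BM)|_{B=I}\|\le C\log(2+\|M\|).\tag{10}$$
For $k=0$ this follows from (8).

For $k\ge1$, differentiate the Gaussian density of $M+N$ in $M$, and that of $B^{-1}N$ in (9) in $B$. This shows that $\Psi$ is smooth. It also expresses each derivative of the expectations as $\mathbb E\{\ell(D)\,\mathrm{pol}(N)\}$, for a polynomial that does not involve $M$. Cauchy–Schwarz and (8) prove (10) for the four values $d\le m\le d+3$.

For $m\ge d+4$ we differentiate $\ell$ instead. Put $O=(DD^\top)^{-1/2}D$ and $\Delta'=(DD^\top)^{-1/2}\Delta$. Then
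$$\ell(D+\Delta)-\ell(D)=\log\det(I+O\Delta'^\top+\Delta'O^\top+\Delta'\Delta'^\top).$$
Since $\|O\|=1$, we get $\|d^k\ell(D)\|\le Cs(D)^{-k}$ with $C$ independent of $m$. By (9), the left side of (10) is at most
$$C+C\sum_{j=1}^3\mathbb E\{(1+\|N\|)^js(D)^{-j}\}.$$
This is bounded, by (8) and Hölder's inequality.

To justify differentiating under the expectation, first replace $\ell$ by $\ell_\epsilon(D)=\log\det(DD^\top+\epsilon I)$. This is $\ell$ evaluated at the augmented matrix $(D,\epsilon^{1/2}I)$, so its derivatives are bounded and obey the same estimates. As $\epsilon\downarrow0$, $\ell_\epsilon(D)\to\ell(D)$ in $L^2$. The density formulas above then show that the derivatives of the expectations converge. This proves (10).

For $\|M\|\ge1$, (10) gives the lemma. For $\|M\|\le1$, note that $\Psi$ is even and $\Psi(0)=0$. Hence (10) gives $|\Psi(M)|\le C\|M\|^2$ and $\|d_M\Psi(M)\|\le C\|M\|$. Each derivative in $B$ contributes a factor $\|M\|$, so all four quantities in the lemma are at most $C\|M\|^2$. ∎

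## B. Proof of Theorems 2 and 3

Put $R_i=1+\|X_i\|+\|Q_i\|+L_i$ and $\rho=n^{2/r}$, so that $\mathbb ER_i^r\le C$. In this section, $c$ denotes exponents that depend only on $\kappa$, and $C$ denotes constants that do not depend on $n$. Write $x\lessapprox y$ for $x\le C\rho^cy$.

Only finitely many exponents occur. We choose $r_0(\kappa)$ so that each power $\rho^c$ is at most $n^{1/(4\kappa)}$ and each moment of $R_i$ used below has order at most $r$.

Since $\|\tilde x\|\le C(1+\|x\|)$, Assumption 2, Theorem 1, (1) and (2) give
$$\|\tau_i(x)\|\le CR_i^c(1+\|x\|)^c,\qquad\|\mathbb E\tau_i(x)\|\le Cn^{-1}(1+\|x\|)^c.\tag{11}$$
The mean is absorbed by the remainders below, so from now on we replace $\tau_i$ by its centred version. Define
$$u=n^{1/2}h+n^{-1/2}\sum_i\tau_i,\qquad\|u\|_n^2=n^{-1}\sum_k\|u(X_k)\|_F^2.$$

**Lemma 2** (reduction)**.** *With probability $1-O(n^{-1})$, for all $i,k\le n$ and $x=X_k$,*
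$$\|n^{1/2}H(\tilde x)\{\hat Q_n(x)-\hat Q_n(\hat x)\}-u(x)\|+\|\hat H_n(\hat x)H(\tilde x)^{-1}-\mathrm{id}\|\lessapprox n^{-1/2},\tag{12}$$
$$\|\hat\tau_i(x)\|\le C(R_iR_k)^c,\qquad\|\hat\tau_i(x)-\tau_i(x)\|\lessapprox n^{-1/2}+\|h(x)\|.\tag{13}$$
*If all $m_i=\infty$, then on the same event $\hat Q_n(x)$ and $\hat Q_n(\hat x)$ minimize their objectives over all of $\mathbb S^d_{++}$.*

The proof is in Section B.1. By (12),
$$\mathcal T_n^{1/2}=\{1+o_p(1)\}\|u\|_n+o_p(1).\tag{14}$$

**Distribution of the statistic.** Suppose $n^2\mathbb E\|h(X)\|_F^4=O(1)$, which includes $H_0$. By (11), $\operatorname{tr}\Gamma\le C$. It therefore suffices to work along subsequences on which the laws of $\|G\|_{\mathcal H}^2$ and $\|G+n^{1/2}h\|^2_{\mathcal H}$ converge, say to $\mathcal L_0$ and $\mathcal L_1$.

Lemma 4 and (14) give $\mathcal T_n=\|u\|_{\mathcal H}^2+o_p(1)$. For $\beta\in C_c^\infty(\mathbb R)$, the map $v\mapsto\beta(\|v\|_{\mathcal H}^2)$ has a bounded third differential. Replace the $\tau_i$ one at a time by independent copies of $G$. The first two moments agree and the third moments are bounded, so Lindeberg's argument gives
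$$\mathbb E\beta(\|u\|_{\mathcal H}^2)-\mathbb E\beta(\|G+n^{1/2}h\|_{\mathcal H}^2)=O(n^{-1/2}).$$
Thus $\mathcal T_n$ converges in law to $\mathcal L_1$. This proves the first assertion of Theorem 2.

**Calibration.** Let $\omega_i,\omega_i'$ be independent standard normal variables, independent of the data. Given the data,
$$U=\Bigl\|n^{-1/2}\sum_i\omega_i\hat\tau_i\Bigr\|_n^2$$
has the law of $\sum_j\hat\lambda_j\chi_j^2$. Define $U'$ in the same way from the $\omega'_i$. By (13),
$$\mathbb E_\omega\Bigl\|n^{-1/2}\sum_i\omega_i(\hat\tau_i-\tau_i)\Bigr\|_n^2\lessapprox n^{-1}+\|h\|_n^2.$$
Since $\mathbb E\|h\|_n^2=O(n^{-1})$, the left side is $o_p(1)$. Lemma 4, applied to $\omega_i\tau_i$, then gives $U=\|n^{-1/2}\sum_i\omega_i\tau_i\|_{\mathcal H}^2+o_p(1)$, and likewise for $U'$.

The pair $(\omega_i\tau_i,\omega'_i\tau_i)$ has covariance $\Gamma\oplus\Gamma$. Lindeberg's argument in $\mathcal H^2$ shows that $(U,U')$ converges in law to $\mathcal L_0\otimes\mathcal L_0$. As in Hoeffding (1952), expanding the square gives
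$$\mathbb E\Bigl[\mathbb E\{\beta(U)\mid\text{data}\}-\int\beta\,d\mathcal L_0\Bigr]^2\to0.$$
So the conditional law of $U$ converges weakly to $\mathcal L_0$, in probability.

Suppose $\liminf\lambda_1>0$. Separate the first principal coordinate of $G$ and pass to a further subsequence. Then $\mathcal L_0$ is the law of a positive multiple of a chi-squared variable plus an independent nonnegative variable. The same is true of $\mathcal L_1$, with a possibly noncentral chi-squared variable. Both distribution functions are continuous, and are strictly increasing where they lie in $(0,1)$.

Hence $q_{1-\alpha}$ converges to the $(1-\alpha)$-quantile of $\mathcal L_0$, and so does $\hat q_{1-\alpha}$ in probability. Slutsky's lemma completes the proofs of Theorem 2 and Theorem 3(i).

**Consistency.** We now drop the condition on $h$. By Markov's inequality and (13),
$$\hat q_{1-\alpha}\le\alpha^{-1}\sum_j\hat\lambda_j\le C\Bigl(n^{-1}\sum_iR_i^{2c}\Bigr)^2=O_p(1).$$
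Lemma 4 gives $\|u\|_n\ge n^{1/2}\|h\|_n-O_p(1)$. The sum $\sum_k\{\|h(X_k)\|_F^2\wedge1\}$ has variance at most its mean, so it diverges in probability when its mean diverges. With (14), this proves the first assertion of Theorem 3(ii).

Let $\delta(x)=\|Q^*(x)-Q^*(\tilde x)\|_F$. Assumption 2 gives $\|h(x)\|_F\ge\delta(x)/\gamma(\tilde x)$ and $\delta(x)\le C(1+\|x\|)^\kappa$. Therefore
$$\|h(x)\|_F\wedge1\ge\frac{\delta(x)}{C(1+\|x\|)^\kappa}.$$
This settles the case of bounded $X$. For sub-Gaussian $X$, the region $\|x\|>C(\log n)^{1/2}$ contributes at most $1/n$ to $a(P)^2$ when $C$ is large. Thus
$$n\,\mathbb E\{\|h(X)\|_F^2\wedge1\}\ge\frac{na(P)^2-1}{C(\log n)^\kappa}.\qquad∎$$

### B.1. Proof of Lemma 2

**Uniform concentration.** With probability $1-O(n^{-1})$, we have $\max_iR_i\le\rho$, $\|\hat\Xi-\Xi\|\lessapprox n^{-1/2}$, and
$$\Bigl\|n^{-1}\sum_i\vec X_i\otimes d^k\phi_i(S)-\mathbb E\{\vec X\otimes d^kf(S,Q)\}\Bigr\|\lessapprox n^{-1/2}v_k(S)\tag{15}$$
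for $k\le2$ and all $n^{-1}I\preceq S\preceq nI$.

The first statement follows from Markov's inequality. For (15), truncate the summands to $\{R_i\le\rho\}$. By (5) and (6), the truncated mean is within $C(\rho^{2-r}+n^{-1})v_k(S)$ of the target. Apply Hoeffding's inequality at each point of an $n^{-10}$-net, which has at most $n^C$ points, and use $\log n\le C\rho$.

On the stated set, (5) and Lemma 3 give a Lipschitz constant of at most $C\rho^2n^{7/2}$, while $v_k(S)\ge n^{-3/2}$. So the bound extends from the net to the whole set. The same truncation argument handles $\hat\Xi$. We work on this event, on which $\|\hat\Xi^{-1}\|\le C$.

**Localization.** Fix $x=X_k$, and write $S_*=Q^*(x)$, $\Delta=\hat Q_n(x)-S_*$ and $\delta=\|\Delta\|_F$. By (5),
$$F_n(x,S)\ge\|S\|-C\rho^c\|S\|^{1/2},\qquad F_n(x,I)\lessapprox1.$$
Hence $\|\hat Q_n(x)\|\lessapprox1$. For large $n$ the point $S_*$ is feasible, so (15) with $k=0$ gives
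$$F(x,\hat Q_n(x))-F(x,S_*)\lessapprox n^{-1/2}.$$
Assumption 2 yields $\delta\lessapprox n^{-1/(2\kappa)}$, and in particular $\delta\le1/\{2\gamma(x)\}$. Thus $\hat Q_n(x)$ is an interior stationary point. By (5), $\|d^3F_n(x,\cdot)\|\lessapprox1$ on the segment joining it to $S_*$.

**Linearization.** By (15),
$$\|dF_n(x,S_*)\|+\|d^2F_n(x,S_*)-H(x)\|\lessapprox n^{-1/2}.$$
Taylor's theorem gives
$$\|H(x)\Delta+dF_n(x,S_*)\|\lessapprox n^{-1/2}\delta+\delta^2.$$
Hence $\delta\le C\rho^c(n^{-1/2}+n^{-1/2}\delta+\delta^2)$. By localization, the last two terms can be absorbed into the left side. So $\delta\lessapprox n^{-1/2}$, the Taylor remainder is $\lessapprox n^{-1}$, and $\|\hat H_n(x)-H(x)\|\lessapprox n^{-1/2}$.

The function $dF(\cdot,S_*)$ is affine and vanishes at $x$. By (1),
$$-dF_n(x,S_*)=\vec x^\top\hat\Xi^{-1}\,n^{-1}\sum_i\vec X_i\otimes\{dF(X_i,S_*)-g_i(S_*)\}.$$
The average is $\lessapprox n^{-1/2}$, by (15) and the bound on $\hat\Xi-\Xi$. Replacing $\hat\Xi^{-1}$ by $\Xi^{-1}$ therefore costs $\lessapprox n^{-1}$, and
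$$\Bigl\|\hat Q_n(x)-Q^*(x)-H(x)^{-1}n^{-1}\sum_i\tau_{0i}(x)\Bigr\|\lessapprox n^{-1}.$$

By (2), $F_n(\hat x,\cdot)$ and $F(\tilde x,\cdot)$ have the same form with $\vec Y$ in place of $\vec X$. The same argument, using Assumption 2 at $\tilde x$, gives
$$\Bigl\|\hat Q_n(\hat x)-Q^*(\tilde x)-H(\tilde x)^{-1}n^{-1}\sum_i\tau_{1i}(x)\Bigr\|\lessapprox n^{-1},\qquad\|\hat H_n(\hat x)-H(\tilde x)\|\lessapprox n^{-1/2}.$$
Subtracting the two expansions proves (12).

**Estimated influence functions.** The eigenvalues of $S=\hat Q_n(x)$ lie in $[1/\{2\gamma(x)\},2\gamma(x)]$, and $\|\hat H_n(x)^{-1}\|\le2\gamma(x)$. The empirical averages in (15) are at most $Cv_k(S)$. Each factor in $\hat\tau_i(x)$ is therefore at most $C(R_iR_k)^c$, which is the first bound in (13).

For the second bound, replace $\hat\Xi$ and the empirical averages by their population values, at cost $\lessapprox n^{-1/2}$. Then replace $S$ by $Q^*(x)$ in the full-model factors and by $Q^*(\tilde x)$ in the reduced-model factors. By (5) and Lemma 3, the Lipschitz constants on the relevant segments are $\lessapprox1$. The bound follows from
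$$\|Q^*(x)-Q^*(\tilde x)\|_F\le\gamma(\tilde x)\|h(x)\|_F,\qquad dF(\tilde x,Q^*(\tilde x))=0.$$

**Observed responses.** Suppose all $m_i=\infty$, and let $S\succ0$ satisfy $F_n(x,S)\le F_n(x,\hat Q_n(x))$. As before, $\|S\|\lessapprox1$. Weyl's inequality gives
$$|f(S+I/n,Q_i)-f(S,Q_i)|\le d(\|Q_i\|/n)^{1/2}.$$
So $S+I/n$ minimizes the restricted objective up to an error $\lessapprox n^{-1/2}$. Localization places it within $1/\{2\gamma(x)\}$ of $S_*$, which forces $S\succeq I/n$. The argument at $\hat x$ is the same. ∎

## C. Proof of Corollary 1

Let $m\to\infty$ along matrices $M$ with $MM^\top\to K$. Then $(M+N)(M+N)^\top\to K+I$ in probability. By (8), $\Psi(M)\to\log\det(I+K)$. If $\tilde Q\to Q_0\succeq0$, Lemma 1, (7) and dominated convergence therefore give $\phi(S)\to f(S,Q_0)$ for every $S$.

For bounded $Q$, we have $\tilde Q-Q\to0$ in probability. Also, $\phi-f(\cdot,Q)$ has locally bounded second derivatives when $Q$ and $\tilde Q$ are bounded. A subsequence argument now shows that $d\phi(S)-df(S,Q)\to0$ in probability, uniformly over bounded $Q$ and compact sets of $S$.

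Let $\tau_i^\infty$ be the influence function for observed responses. Assumptions 1 and 2 and the envelope (11) give $\mathbb E\|\tau_i-\tau_i^\infty\|_{\mathcal H}^2\to0$. A centred Gaussian pair $(G,G^\infty)$ with the covariance of $(\tau_i,\tau^\infty_i)$ thus satisfies $\mathbb E\|G-G^\infty\|^2_{\mathcal H}\to0$. The subsequential limits $\mathcal L_0$ and $\mathcal L_1$ in Section B, and those of $\lambda_1$, are unchanged. ∎

## D. Proof of Theorem 4

We use the laws $P(\pi_+,\pi_-)$ and the numbers $s_\pm$ of Lemma 5.

**Part (i).** Let $\partial$ be the matrix of operators $\frac12(1+\delta_{jk})\partial/\partial Q_{jk}$ on $\mathbb S^d$, where $\delta_{jk}$ is the Kronecker delta. Then $\det(\partial)e^{\operatorname{tr}\Theta Q}=\det(\Theta)e^{\operatorname{tr}\Theta Q}$ for symmetric $\Theta$. The symmetric Cayley identity (Caracciolo et al., 2013) states that
$$\det(\partial)(\det Q)^t=t(t+\tfrac12)\cdots\{t+\tfrac12(d-1)\}(\det Q)^{t-1}.$$
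Differentiating at $t=0$ shows that $\det(\partial)\log\det Q\ne0$ at $Q=I$. The degree-$d$ Taylor terms of $\log\det(I+E)$ and $\operatorname{tr}(I+E)^{1/2}$ are both nonzero multiples of $\operatorname{tr}E^d$. Hence $\det(\partial)\operatorname{tr}Q^{1/2}$ is nonzero, with constant sign, near $I$.

Choose a nonzero smooth $\psi\ge0$, invariant under orthogonal conjugation and supported in a small such neighbourhood. Put $\eta=\det(\partial)\psi$, which is also invariant. Integration by parts gives
$$\int\operatorname{tr}(Q^{1/2})\,\eta\,dQ\ne0,\qquad\int e^{-\operatorname{tr}\Theta Q/2}\,\eta\,dQ=\det(\Theta/2)\int e^{-\operatorname{tr}\Theta Q/2}\,\psi\,dQ.$$
Taking $\Theta=0$ shows that the positive and negative parts of $\eta$ have equal mass. Normalize them to obtain $\pi_+$ and $\pi_-$. Then $s_+\neq s_-$.

Given $Q$, the characteristic function of the $m$ cells at $(t_1,\dots,t_m)$ is $e^{-\operatorname{tr}\Theta Q/2}$, where $\Theta=\sum_{j\le m}t_jt_j^\top$. This matrix is singular when $m<d$. So the cells have the same joint law under $\pi_+$ and $\pi_-$. Take $P_0=P(\pi_+,\pi_+)$ and $P_1=P(\pi_+,\pi_-)$. The variance condition holds because $\pi_+$ has a density.

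**Part (ii).** We use moment matching, as in Lepski et al. (1999). For $\theta\in[0,1]$, let
$$\nu=(1-\theta)N(0,I)+\theta N(0,2I),\qquad Q=(1+\theta)I.$$
With $\sigma^2=8d$, the exponential moment in (SG) is at most $\{1-1/(2d)\}^{-d/2}\le2$. The joint law of $m$ cells is a polynomial in $\theta$ of degree at most $m$.

Let $(m+1)\theta$ be $\mathrm{Bin}(m+1,1/2)$, conditioned to be even under $\pi_+$ and odd under $\pi_-$. The difference between the two expectations of a function $l(\theta)$ is
$$2^{-m}\sum_{j=0}^{m+1}(-1)^j\binom{m+1}j\,l\Bigl(\frac j{m+1}\Bigr).$$
This vanishes for polynomials of degree at most $m$, so the laws of the cells agree. For $l(\theta)=(1+\theta)^{1/2}$, the mean value theorem for finite differences gives
$$|s_+-s_-|\ge\frac{\min_{[0,1]}|l^{(m+1)}|}{2^m(m+1)^{m+1}}\ge\frac{m!\,2^{-2m-3/2}}{2^m(m+1)^{m+1}}\ge c(16e)^{-m}\ge ce^{-4m}.$$
Finally, replace $\pi_\pm$ by $(\pi_\pm+\delta_{4I})/2$, with Gaussian cells at the point mass $4I$. This halves $s_+-s_-$ and ensures the variance condition. Define $P_0$ and $P_1$ as in part (i).

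**Part (iii).** Let $\pi_\pm=(\frac12\mp\epsilon)\delta_I+(\frac12\pm\epsilon)\delta_{4I}$, so that $s_+-s_-=2\epsilon$. Take $P_1=P(\pi_+,\pi_-)$, and let $P_0$ correspond to $\epsilon=0$. For one subject, $\mathbb E_0(dP_0/dP_1)\le(1-4\epsilon^2)^{-1}$. By Cauchy–Schwarz,
$$(1-\alpha)^2\le P_0^n(\text{accept})^2\le P_1^n(\text{accept})\,(1-4\epsilon^2)^{-n}.\qquad∎$$

## E. Proof of Proposition 1

Let $D=\operatorname{diag}(1/2,3/2,1,\dots,1)$. Let $\pi_+$ be the law of $OD^2O^\top$ for a Haar orthogonal matrix $O$, and let $\pi_-=\delta_I$. Then $s_+=s_-=1$, so $Q^*\equiv I$ under $P(\pi_+,\pi_-)$.

The law of $(X,\tilde Q)$ is $P(\tilde\pi_+,\tilde\pi_-)$ for invariant laws $\tilde\pi_\pm$. Put $V=(NN^\top)^{1/2}$, and let $\|\cdot\|_*$ denote the nuclear norm. Since $\mathbb EV$ is a multiple of $I$ and $\operatorname{tr}D=d$,
$$d\,(\tilde s_+-\tilde s_-)=\mathbb E\|DV\|_*-\mathbb E\operatorname{tr}V=\mathbb E(\|DV\|_*-\operatorname{tr}DV).$$
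For a square matrix $M$ with polar decomposition $M=OK$,
$$\|M\|_*-\operatorname{tr}M=\tfrac12\|(I-O)K^{1/2}\|_F^2\ge\frac{\|K-M\|_F^2}{2\|M\|}\ge\frac{\|M-M^\top\|_F^2}{8\|M\|}.$$
For $M=DV$, the right side is at least $V_{12}^2/(6\|V\|)$. Its expectation is positive for every $m\ge d$. As $m\to\infty$, we have $\|V\|\to1$ in probability, and $m^{1/2}V_{12}$ converges in law to $N(0,1/4)$ by the delta method. Fatou's lemma therefore gives
$$\tilde s_+-\tilde s_-\ge c/m\qquad(m\ge d).$$

Every moment of $\|\tilde Q\|$ is bounded uniformly in $m$. Under $\tilde\pi_\pm$, the mean of $\lambda_{\min}(\tilde Q)^{1/2}$ is at least $\mathbb E\lambda_{\min}(V)/2$. This is positive for each $m\geq d$ and tends to $1/2$. By Lemma 5, the law of $(X,\tilde Q)$ satisfies Assumptions 1 and 2 uniformly in $m$, and its effect size is at least $c/m$.

The plug-in test is the test of Section 3 with $\tilde Q$ treated as an observed response. Since $n/m^2\to\infty$, Theorem 3(ii) applies. ∎

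## F. Technical lemmas

**Lemma 3.** *Let $\mathbb T$ be the set of complex symmetric matrices with positive definite real part. Then $f$ extends holomorphically to $\mathbb T^2$, with $|f(S,V)|\le d(\|S\|\|V\|)^{1/2}$. If $\psi$ is holomorphic on $\mathbb T$ and $|\psi(S)|\le L\|S\|^{1/2}$, then $\|d^k\psi(S)\|\le C_kL\,v_k(S)$ on $\mathbb S^d_{++}$.*

*Proof.* For $S\in\mathbb T$ and a complex vector $v\ne0$, we have $\operatorname{Re}v^*Sv>0$. Thus $S$ is invertible and $\operatorname{Re}v^*S^{-1}v>0$. If $SVv=-tv$ with $t\ge0$, then $v^*Vv+tv^*S^{-1}v=0$, which is impossible. So $SV$ has no eigenvalue in $(-\infty,0]$.

The trace of its principal square root is the required extension. The bound holds because each eigenvalue has modulus at most $\|S\|\|V\|$. For the last claim, apply Cauchy's inequalities to $E\mapsto\psi\{S^{1/2}(I+E)S^{1/2}\}$ on the complex ball $\|E\|<1$. ∎

**Lemma 4.** *Let $(X_i,\xi_i)$ be independent and identically distributed, where $\xi_i$ is a centred random function with $\|\xi_i(x)\|\le B_i(1+\|x\|)^c$. Let $v$ be a deterministic function. Suppose that $\mathbb EB_i^8$, $\mathbb E(1+\|X\|)^{8c}$ and $\mathbb E\|v(X)\|^4$ are bounded in $n$. Then $u=v+n^{-1/2}\sum_i\xi_i$ satisfies*
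$$\|u\|_{\mathcal H}=O_p(1),\qquad\|u\|_n^2-\|u\|_{\mathcal H}^2=o_p(1).$$

*Proof.* Let $u'$ be $u$ with the terms $i=1,2$ deleted. The fourth-moment inequality for independent centred sums bounds the $L^4$ norms of $\|u'(X_1)\|$, $\|u'(X_2)\|$ and $\|u'\|_{\mathcal H}$. The corresponding norms of $u-u'$ are $O(n^{-1/2})$.

Put $\zeta_k=\|u(X_k)\|_F^2-\|u\|_{\mathcal H}^2$, and define $\zeta_k'$ from $u'$. For $k=1,2$, the variable $\zeta_k'$ is bounded in $L^2$, and $\zeta_k-\zeta_k'$ is $O(n^{-1/2})$ in $L^2$. Given $u'$, the variables $\zeta_1'$ and $\zeta_2'$ are independent and centred. Hence $\mathbb E\zeta_1\zeta_2=O(n^{-1/2})$. By exchangeability, $\mathbb E(n^{-1}\sum_k\zeta_k)^2=O(n^{-1/2})$. ∎

**Lemma 5.** *Let $\pi_\pm$ be laws on $\mathbb S^d_{++}$ that are invariant under orthogonal conjugation and have finite first moments. Put $s_\pm=d^{-1}\int\operatorname{tr}Q^{1/2}\,d\pi_\pm$. Under $P(\pi_+,\pi_-)$, let $X$ be uniform on $[-1,1]^p$, and given $X=(y,z)$ let $Q$ have law*
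$$\pi_x=\tfrac12(1+z_1)\pi_++\tfrac12(1-z_1)\pi_-.$$
*Then $Q^*(x)$ is the conditional Fréchet mean, and*
$$Q^*(x)=s(x)^2I,\qquad s(x)=\tfrac12(1+z_1)s_++\tfrac12(1-z_1)s_-.$$
*Assumption 2 holds, and $a(P)\ge c|s_+-s_-|$. The constants $\kappa$ and $c$ depend only on $d$, an upper bound for $\int\|Q\|^{1/2}d\pi_\pm$, and a positive lower bound for $\int\lambda_{\min}(Q)^{1/2}d\pi_\pm$.*

*Proof.* Since $\pi_x$ is affine in $x$, (1) gives
$$F(x,S)=\operatorname{tr}S-2\int f(S,Q)\,\pi_x(dQ).$$
This is the conditional Fréchet objective up to a constant. It is convex, because $f(S,Q)=\operatorname{tr}(Q^{1/2}SQ^{1/2})^{1/2}$ is concave in $S$. In an eigenbasis of $Q$, with eigenvalues $q_j$, differentiation gives
$$2\,df(s^2I,Q)=\frac{Q^{1/2}}s,\qquad-2\,d^2f(s^2I,Q)(E,E)=\frac1{s^3}\sum_{j,k}\frac{(q_jq_k)^{1/2}}{q_j^{1/2}+q_k^{1/2}}E_{jk}^2.$$
Invariance gives $\int Q^{1/2}d\pi_x=s(x)I$. So $s(x)^2I$ is stationary, and
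$$\lambda_{\min}\{H(x)\}\ge\frac1{2s(x)^3}\int\lambda_{\min}(Q)^{1/2}\,d\pi_x.$$
By Lemma 3, the third derivative of $F(x,\cdot)$ is bounded near $Q^*(x)$. Hence $F(x,S)-F(x,Q^*(x))\ge c\delta^2$ on a ball of fixed radius, where $\delta=\|S-Q^*(x)\|_F$. Convexity extends this to the lower bound $c(\delta\wedge1)^2$ on all of $\mathbb S^d_{++}$.

Finally, $\tilde x=(y,0)$ lies in the support of $X$, and
$$Q^*(x)-Q^*(\tilde x)=\tfrac12z_1(s_+-s_-)\{s(x)+s(\tilde x)\}I.$$
This gives the bound on $a(P)$. ∎
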